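# Normal approximation and generalized bootstrap for ridge-penalized minimizers of non-smooth convex losses in proportional dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge-penalized regression M-estimators when the number of parameters is proportional to the sample size. The loss is any convex Lipschitz function, so least absolute deviation, quantile, Huber and support vector regression are covered. No regression model is assumed, and the covariates need not be Gaussian or have independent coordinates. They satisfy moment, operator norm and small ball conditions, and the response has a regular conditional density. We prove that linear contrasts are asymptotically normal about their means, and that a signed combination of subsample jackknives estimates their variance consistently. The delete-one jackknife is shown to concentrate and to be conservative. The proofs use a change of measure in place of derivatives of the loss.

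*MSC:* primary 62G09; secondary 62E20; 62J07; 60F05

*Keywords:* Bootstrap; Jackknife; Convex minimization; Quantile regression; High dimension; Contiguity

## 1. Introduction

Let $Z_i=(x_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed (i.i.d.) in $\mathbb R^d\times\mathbb R$. Let $\rho$ be a convex function on $\mathbb R$ and let $\lambda>0$. For a set $S$ of indices consider

$$Q_S(a)=\frac1n\sum_{i\in S}\rho(y_i-x_i^Ta)+\frac\lambda2|a|^2,\tag{1.1}$$

and denote its minimizer by $a_S$. The estimator is $a_n=a_{[n]}$, where $[n]=\{1,\ldots,n\}$. For a non-random unit vector $c$, we want to approximate the distribution of $c^Ta_n$ from the data.

Many standard choices of $\rho$ are not twice differentiable. Examples are the absolute value, the check function of quantile regression, Huber's function and the $\varepsilon$-insensitive loss. For fixed $d$ this causes no difficulty. Convexity and smoothness of the *expected* criterion make the minimizer asymptotically linear (Haberman, 1989; Niemiro, 1992). Bose and Chatterjee (2003) showed that randomly weighted minimizers have a corresponding linear representation, and deduced the consistency of a large class of bootstraps and jackknives.

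When $d$ is proportional to $n$, the linear representation is lost and the usual resampling schemes fail. El Karoui and Purdom (2018) proved such failures for least squares and observed them for the absolute value and Huber losses. Clarté et al. (2024) analysed them for penalized estimators with Gaussian covariates.

The limit theory in this regime has two branches. One allows non-smooth losses but relies on a special design. Thrampoulidis et al. (2018) found the limiting estimation error for Gaussian covariates, and Han and Shen (2023) proved universality results for designs with independent entries. For Gaussian covariates and a Lipschitz score, Bellec et al. (2022) obtained normal approximations for debiased coordinates, and Bellec and Koriyama (2024) described estimators fitted to overlapping subsamples.

The other branch allows wider designs but differentiates the score $\rho'$. It includes the ridge-penalized theory of El Karoui (2018) and the recent central limit theorem of Louart (2026). It also includes the fixed design theorem of Lei et al. (2018), who need a strongly convex loss with a controlled third derivative and leave general variance estimation open. Smoothing the loss does not by itself extend such results. The deterministic error of smoothing is negligible only when the smoothing parameter vanishes polynomially fast, and then the derivative bounds are lost.

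The aim of this paper is to show that convexity and smoothness in expectation still suffice in proportional dimension. For every convex Lipschitz loss, under the conditions of Section 2, we obtain a representation of the influence of one observation, a central limit theorem and a consistent resampling scheme. To our knowledge these are the first such results for non-differentiable losses that assume neither a regression model nor Gaussian or independent design coordinates.

The main idea is as follows. Adding an observation to (1.1) has the same effect on the minimizer as adding a linear term. Because the penalty is quadratic, this is equivalent to translating the other responses by a vector of bounded length. Such a translation is a contiguous change of measure. Bounds that follow from independence when an observation is left out therefore remain true when it is put back, and no Taylor expansion of the loss is needed.

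Several ingredients come from earlier work.

- The leave-one-out method and the role of the Moreau envelope in this regime are from El Karoui et al. (2013).
- Our change of variable in a single response resembles the spectral averaging of Wegner (1981). Absorbing one observation into the noise of a perturbed criterion resembles the privacy argument of Chaudhuri et al. (2011).
- Normal approximation through concentration of products of differences is in the spirit of Chatterjee (2008).
- The resampling scheme applies Chebyshev acceleration (Golub and Varga, 1961) to the decomposition used by Efron and Stein (1981). Bousquet and Houdré (2019) give other signed combinations of jackknives.

The scope of the results has three limits. The penalty $\lambda$ is fixed and positive. The centre is $Ec^Ta_n$, so the results describe sampling variability and do not remove shrinkage bias. Criteria that are U-statistics of degree two or more, which Bose and Chatterjee (2003) allow for fixed $d$, are not treated.

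## 2. Asymptotic representation and bootstrap consistency

The dimension $d$, the vector $c$ and the law of $Z=(x,y)$ may depend on $n$. Let $X$ have rows $x_1^T,\ldots,x_n^T$. We write $\|X\|$ for its operator norm and $\|\cdot\|_p$ for $L^p$ norms. The constants below do not depend on $n$.

**(A1)** $\rho$ is convex and Lipschitz, and $\lambda>0$. Both are fixed.

**(A2)** $n/C_0\le d\le C_0n$. For every $p\ge 1$, $\sup_{|v|=1}E|v^Tx|^p\le C_p$ and $P(\|X\|>C_0n^{1/2})\le C_pn^{-p}$.

**(A3)** For some $\kappa_0>0$, all non-zero symmetric matrices $0\le A\le I$ and all $\varepsilon>0$,
$$P(x^TAx\le\varepsilon\operatorname{tr}A)\le C_0\{\varepsilon^{\kappa_0}+(\operatorname{tr}A)^{-\kappa_0}\}.$$

**(A4)** Given $x$, the response has a positive density $f(\cdot|x)$, and for all real $\delta$,
$$\int f(y+\delta|x)^2/f(y|x)\,dy\le\exp(C_0\delta^2).$$

One more condition is used only to exclude a degenerate limit.

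**(A5)** $\rho$ is not affine, the laws of $y$ form a tight sequence, and $\liminf E(c^Tx)^2>0$.

**Remark 2.1.** For $d$ of order $n$, (A2) holds for all uniformly sub-Gaussian vectors. Condition (A3) says that $x$ is spread over many directions. Suppose $x=\mu+\Sigma^{1/2}\xi$, where $|\mu|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded and $\xi$ has independent, standardized, uniformly sub-Gaussian coordinates. Then (A3) follows from Chebyshev's inequality, and a constant coordinate may be appended. Both conditions also hold for arbitrary mixtures of such laws with common constants. Thus neither independence of coordinates nor concentration of $|x|^2/n$ is needed.

**Remark 2.2.** Condition (A4) holds for $y=g(x)+\tau(x)\epsilon$, where $g$ is arbitrary, $\tau$ is bounded away from zero, and $\epsilon$ is independent of $x$ with a normal, Laplace, logistic or Student law. It is preserved under adding conditionally independent noise. No moment of $y$ is required.

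After dividing (1.1) by a constant and rescaling $x$ and $a$, we may assume that $\lambda=1$ and that $\rho$ is 1-Lipschitz. We do so from now on.

The letters $C$ and $\kappa$ denote generic positive constants. The letter $\omega$ denotes a generic non-decreasing function with $\omega(0+)=0$. All three depend only on $\rho$ and the constants in (A2)–(A4). Call $\rho$ *piecewise quadratic* if it consists of finitely many linear or quadratic pieces, as all four examples in Section 1 do. **For such $\rho$, every $\omega$ below can be taken of the form $\omega(\delta)=C\delta^\kappa$.**

Let $a_D(h)$ minimize $Q_D(a)-h^Ta$. For $j\notin D$, the influence of $Z_j$ is

$$J_D(Z_j)=n\,c^T(a_{D\cup\{j\}}-a_D).$$

Let $M(u;\gamma)=\min_r\{\rho(r)+(u-r)^2/(2\gamma)\}$ be the Moreau envelope of $\rho$. Our first result replaces the linear representation. It says that the influence is close to a smooth function of two predictions.

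**Theorem 2.1.** *Suppose (A1)–(A4) hold. Let $0\le k<n$ and $0<t\le1$. There are non-random matrices $0\le\bar R_0,\bar R_t\le I$ with the following property. Put $\gamma_0(x)=t^2+x^T\bar R_0x/n$ and $\gamma_t(x)=t^2+x^T\bar R_tx/n$. For $|D|<n$ and an independent observation $Z=(x,y)$,*

$$J_D(Z)=\frac{M(y-x^Ta_D;\gamma_0(x))-M(y-x^Ta_D(tc);\gamma_t(x))}{t}+\mathrm{Rem},\tag{2.1}$$

*where*

$$\|\mathrm{Rem}\|_2\le\omega(t+n^{-1})+t^{-1}\omega\Big(\frac{\big||D|-k\big|+1}{n}\Big).$$

All proofs are in the appendix. Put $T_S=n^{1/2}c^Ta_S$, $T=T_{[n]}$ and $\sigma_n^2=\operatorname{Var}T$.

**Theorem 2.2.** *Suppose (A1)–(A4) hold. Then $\sigma_n\le C$, and the 1-Wasserstein distance between the law of $T-ET$ and $N(0,\sigma_n^2)$ is at most $\omega(1/n)$. If (A5) also holds, then $\liminf\sigma_n>0$ and*

$$\sigma_n^{-1}n^{1/2}c^T(a_n-Ea_n)\Rightarrow N(0,1).$$

We now describe the resampling scheme. Take an integer $K\ge4$ with $K^{3/2}\le n$, and put

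$$\ell=\lfloor nK^{-3/2}\rfloor,\qquad \nu=n-K\ell,\qquad \pi=1-\ell/\nu .$$

Draw a uniformly distributed subset $S_0\subset[n]$ of size $\nu$. For $q=1,\ldots,K$, obtain $S_q$ from $S_{q-1}$ by removing $\ell$ members at random and inserting $\ell$ random indices that have not been used before. The indicators of each $S_q$ are exchangeable jackknife weights. Generate $B$ independent chains $(S_0^b,\ldots,S_K^b)$, independently of the data.

With $\mathcal T_K$ the Chebyshev polynomial of degree $K$, define the coefficients $\alpha_q$ by

$$\mathcal P(u)=\frac{\mathcal T_K(2u/\pi-1)}{\mathcal T_K(2/\pi-1)}=\sum_{q=0}^K\alpha_qu^q .$$

The variance estimator is

$$\hat\sigma^2=\sum_{q=1}^K\alpha_qV_q,\qquad V_q=\frac1{2B}\sum_{b=1}^B\big(T_{S_0^b}-T_{S_q^b}\big)^2.\tag{2.2}$$

It uses only refits of the estimator. No density or covariance matrix is estimated.

**Theorem 2.3.** *Under (A1)–(A4),*

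$$\|\hat\sigma^2-\sigma_n^2\|_2\le\omega(1/K)+8^K\{\omega(1/n)+CB^{-1/2}\}.$$

Let $F_n$ be the distribution function of $T-ET$, and let $F_B$ be that of $N(0,\max(\hat\sigma^2,0))$. The last two theorems immediately give the following.

**Theorem 2.4.** *Suppose (A1)–(A5) hold, $K\to\infty$ sufficiently slowly, and $B\ge100^K$. Then*

$$\sup_u|F_B(u)-F_n(u)|=o_P(1),\qquad (T-ET)/\hat\sigma\Rightarrow N(0,1).$$

*If $\rho$ is piecewise quadratic, every sequence $K\to\infty$ with $K=o(\log n)$ is slow enough.*

**Remark 2.3.** A single $V_q$ weights the Hoeffding components of different orders differently. The signed coefficients in (2.2) make these weights nearly equal. The resulting rate is slow, and we make no claim that it is optimal.

For sample quantiles in fixed dimension, the normalized delete-one jackknife variance has a random limit (Efron, 1982). In the present regime it stabilizes, and gives a conservative interval without tuning.

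**Theorem 2.5.** *Let $v_J=\sum_{j=1}^n(T-T_{[n]\setminus\{j\}})^2$. Under (A1)–(A4),*

$$\sigma_n^2\le Ev_J\le C,\qquad \|v_J-Ev_J\|_2\le\omega(1/n).$$

*Consequently, if (A5) also holds, normal intervals for $Ec^Ta_n$ with standard error $(v_J/n)^{1/2}$ have at least their nominal coverage asymptotically.*

## Appendix A. Proofs of theorems

We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_jE(F-F_j)^2$, where $F_j$ is any function of the observations other than $Z_j$.

**Reduction to a smooth loss.** The graph of the subdifferential of $\rho$ can be written as $\{(b-\eta(b),\eta(b)):b\in\mathbb R\}$. Here $\eta=\partial_uM(\cdot;1)$ is non-decreasing and 1-Lipschitz, and $|\eta|\le1$. Its derivative $\theta$ takes values in $[0,1]$ and is integrable. Hence

$$\omega_0(w)=\sup_{|v|\le w}\int|\theta(b+v)-\theta(b)|\,db\to0\quad\text{as }w\to0 .$$

If $\rho$ is piecewise quadratic, then $\theta$ is a step function and $\omega_0(w)\le Cw$. Every $\omega$ below is built from $\omega_0$ by finitely many sums, multiples, powers and compositions. This justifies the claim about power rates.

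Convolve $\eta$ with a smooth probability density on $[-\varepsilon,\varepsilon]$ and multiply by $1-\varepsilon$. The result defines a smooth convex 1-Lipschitz loss with $\theta<1$ and with no larger $\omega_0$. As $\varepsilon\to0$ this loss, normalized at zero, converges to $\rho$ locally uniformly. For fixed $n$ the minimizers then converge, and by (A.1) below they do so in every $L^p$.

It is therefore enough to prove our bounds for smooth losses, uniformly in $\varepsilon$. In Theorem 2.1 we pass to a subsequence along which $\bar R_0$ and $\bar R_t$ converge. No bound on $\rho''$ will be used.

**Notation.** Extend the sample to $Z_1,\ldots,Z_{2n}$, and let $X$ now have $2n$ rows. Index sets $D$ are subsets of $[2n]$ with at most $n$ elements. The vectors $h$ in the lemmas are non-random, with $|h|\le2$.

Let $\mathcal G=\{\|X\|\le2C_0n^{1/2}\}$. Its complement has probability $O(n^{-p})$ for every $p$. Whenever we bound a quantity without the indicator $1_{\mathcal G}$, that quantity is at most a polynomial in $n$ and $\|X\|$. The contribution of $\mathcal G^c$ is then negligible and is omitted.

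At the point $a_D(h)$, let $r_i$ be the residuals, and put $s_i=\rho'(r_i)$, $b_i=r_i+s_i$ and $\theta_i=\theta(b_i)$. Then $s_i=\eta(b_i)$ and $\rho''(r_i)=\theta_i/(1-\theta_i)$. We have

$$a_D(h)=h+\frac1n\sum_{i\in D}s_ix_i,\qquad R_D(h):=\nabla a_D(h)=\Big(I+\frac1n\sum_{i\in D}\rho''(r_i)x_ix_i^T\Big)^{-1}.\tag{A.1}$$

Thus $0\le R_D(h)\le I$ and $|a_D(h)|\le|h|+n^{-1/2}\|X\|$. For $D\subset D'$, with the $s_i$ computed at $a_{D'}(h)$,

$$a_{D'}(h)=a_D\Big(h+\frac1n\sum_{i\in D'\setminus D}s_ix_i\Big),\qquad |a_{D'}(h)-a_D(h)|\le\frac{\|X\|\,|D'\setminus D|^{1/2}}n.\tag{A.2}$$

Displaying the response vector $\mathbf y$ and completing the square in (1.1), we obtain for every $e\in\mathbb R^d$

$$a_D(h+e;\mathbf y)=e+a_D(h;\mathbf y-Xe),\qquad R_D(h+e;\mathbf y)=R_D(h;\mathbf y-Xe).\tag{A.3}$$

Fix $j\notin D$ and write $x=x_j$. If a random variable $F$ does not depend on $y_j$, let $F^{[s]}$ be its value when $\mathbf y$ is replaced by $\mathbf y-sXx/n$. A random superscript means that the function $s\mapsto F^{[s]}$ is evaluated at that point. Put

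$$\gamma=x^TR_D(h)x/n,\qquad m=x^TR_D(h)c,\qquad N_j=1-\theta_j+\theta_j\gamma^{[s_j]},$$

where $b_j,s_j,\theta_j$ are computed at $a_{D\cup\{j\}}(h)$. By independence and (A2), $m$ and $x^Ta_D(h)$ have bounded moments of all orders.

Equations (A.2) and (A.3), together with the Sherman–Morrison formula, give

$$R_{D\cup\{j\}}(h)x=(1-\theta_j)N_j^{-1}R_D(h)^{[s_j]}x,\tag{A.4}$$

$$J_D(Z_j;h):=n\,c^T\{a_{D\cup\{j\}}(h)-a_D(h)\}=\int_0^{s_j}m^{[s]}\,ds.\tag{A.5}$$

Also $y_j=Y(b_j)$, where

$$Y(b)=b-\eta(b)+x^Ta_D(h+\eta(b)x/n),\qquad Y'(b)=1-\theta(b)+\theta(b)\gamma^{[\eta(b)]}.\tag{A.6}$$

The function $Y$ does not depend on $y_j$. Since $Y'>0$ and $Y(b)-b$ is bounded, it is a diffeomorphism of $\mathbb R$.

**Lemma A.1.** *(a) Let $e$ be a function of $X$ with $|e|\le Cn^{-1/2}$ on $\mathcal G$. For every $F=F(X,\mathbf y)\ge0$,*

$$E[F(X,\mathbf y-Xe)\,|\,X]\le C\,E[F^2|X]^{1/2}\quad\text{on }\mathcal G.$$

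*In particular, $E[1_{\mathcal G}F^{[s]}]\le C\|F\|_2$ for $|s|\le1$.*

*(b) If $F\ge0$ does not depend on $y_j$, then*

$$E\big[1_{\mathcal G}(1+N_j^{-1})F^{[s_j]}\big]\le C\|F\|_4 .$$

*(c) On $\mathcal G$, the conditional density of $b_j$ given all the variables except $y_j$ is at most $C$.*

**Proof.** Given $X$, the likelihood ratio of $\mathbf y-Xe$ with respect to $\mathbf y$ has second moment at most $\exp(C_0|Xe|^2)$, by (A4). This is bounded on $\mathcal G$, so (a) follows from the Cauchy–Schwarz inequality.

Condition (A4) also gives $\int|f(y+\delta|x)-f(y|x)|\,dy\le C|\delta|$. Hence $f(\cdot|x)$ has a version with total variation at most $C$. Its suprema $f_k$ over the intervals $[k,k+1]$ therefore satisfy $\sum_kf_k\le C$. In particular $f\le C$. The conditional density of $b_j$ is $f(Y(b)|x)Y'(b)$, and $Y'\le C$ on $\mathcal G$. This proves (c).

Put $\bar f(b|x)=\sum_kf_k/\{1+(b-k)^2\}$. Then $\int\bar f(b|x)\,db\le C$, and

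$$f(y|x)\le3\{1+(y-b)^2\}\bar f(b|x)\quad\text{for all }y,b.$$

By (A.3), $Y(b)-b=(x^Ta_D(h))^{[\eta(b)]}+O(1)$ on $\mathcal G$. Now change variable from $y_j$ to $b$. The Jacobian cancels $N_j^{-1}$, so

$$E[1_{\mathcal G}N_j^{-1}F^{[s_j]}]\le C\,E\int1_{\mathcal G}\,\bar f(b|x)\Big(\{1+(x^Ta_D(h))^2\}F\Big)^{[\eta(b)]}db .$$

Apply (a) conditionally on $X$ for each $b$, and then integrate $\bar f$. The right side is at most $C\|\{1+(x^Ta_D(h))^2\}F\|_2\le C\|F\|_4$. Since $N_j\le C$ on $\mathcal G$, this proves (b). □

**Lemma A.2.** *For every $p$, $\|J_D(Z_j;h)\|_p$ is bounded. Moreover, suppose that $\Phi$ is twice continuously differentiable on $\mathbb R^{2d}$ and $|\nabla\Phi(z)|+\|\nabla^2\Phi(z)\|\le1+|z|$. Then, for all $D,D',h,h'$,*

$$\operatorname{Var}\Phi(a_D(h),a_{D'}(h'))\le C/n .$$

**Proof.** By (A.5), $|J_D(Z_j;h)|\le\int_{-1}^1|m|^{[s]}ds$. Apply Lemma A.1(a) to $|m|^p$ to get the first assertion.

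For the second, let $z=(a_D(h),a_{D'}(h'))$. Let $z_-$ be the same pair with an index $j$ deleted from both sets, and put $(v,v')=\nabla\Phi(z_-)$. On $\mathcal G$, (A.2) and (A.3) show that $|z-z_-|$ and $|v-v^{[s]}|$ are $O(n^{-1/2})$, uniformly in $|s|\le1$. In particular,

$$\Phi(z)-\Phi(z_-)=\nabla\Phi(z_-)^T(z-z_-)+O(n^{-1}).$$

The first component of the linear term vanishes unless $j\in D$. In that case it equals

$$\frac1n\int_0^{s_j}v^TR_{D\setminus\{j\}}(h)^{[s]}x_j\,ds=\frac1n\int_0^{s_j}\big(v^TR_{D\setminus\{j\}}(h)x_j\big)^{[s]}ds+O(n^{-1}).$$

The vector $R_{D\setminus\{j\}}(h)v$ is independent of $x_j$, and its norm has bounded moments. By (A2) and Lemma A.1(a), the last display is $O(1/n)$ in $L^2$. The second component is treated in the same way. The Efron–Stein inequality completes the proof. □

The next lemma shows that the fit remains free to move in the direction of a new covariate. Only here do we use (A3) and the lower bound on $d$.

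**Lemma A.3.** $P(\gamma\le\varepsilon)\le C(\varepsilon+n^{-1})^\kappa$ *for all* $\varepsilon>0$.

**Proof.** Put $\tau_D=n^{-1}\operatorname{tr}R_D(h)$. For $i\in D$, let $\gamma_{(i)}$ and $N_i$ be the quantities $\gamma$ and $N_j$ for the pair $(D\setminus\{i\},i)$, with shifts taken along $x_i$. By (A.1) and (A.4),

$$\frac dn-\tau_D=\frac1n\sum_{i\in D}\theta_iN_i^{-1}\gamma_{(i)}^{[s_i]}.$$

The matrices $R_D(h)$ and $R_{D\setminus\{i\}}(h)^{[s_i]}$ differ by a matrix of rank at most one and norm at most one. Thus $\tau_D\le\alpha$ implies $\tau_{D\setminus\{i\}}^{[s_i]}\le\alpha+1/n$. For $\alpha\le1/(2C_0)$, Lemma A.1(b) gives

$$P(\mathcal G,\tau_D\le\alpha)\le C\max_i\big\|\gamma_{(i)}1\{\tau_{D\setminus\{i\}}\le\alpha+1/n\}\big\|_4\le C(\alpha+1/n).$$

The last step uses $\|x^TAx\|_4\le C\operatorname{tr}A$ for non-random $A\ge0$, which follows from (A2). The final bound is trivial for larger $\alpha$.

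Now apply (A3) conditionally on $R_D(h)$. This gives

$$P(\gamma\le\varepsilon)\le C\{\alpha+n^{-1}+(\varepsilon/\alpha)^{\kappa_0}+(\alpha n)^{-\kappa_0}\}.$$

Take $\alpha=(\varepsilon+1/n)^{1/2}$. □

We come to the central estimate. It gives continuity of the inverse Hessian without any control of $\rho''$.

**Lemma A.4.** *Let $\delta=|h-\tilde h|+1/n$. For every unit vector $c$ and every $j\in D$,*

$$E|R_D(h)c-R_D(\tilde h)c|^2\le\omega(\delta),\qquad E|s_j-\tilde s_j|\le\omega(\delta),$$

*where a tilde marks quantities computed at $\tilde h$.*

**Proof.** We may assume $\delta\le1$. For $j\in D$, use the notation $\gamma,m,N_j,Y$ for the pair $(D\setminus\{j\},j)$.

*Step 1: $\theta_j$ is close to $\tilde\theta_j$.* We have $Y(b_j)=y_j=\tilde Y(\tilde b_j)$. Hence, by (A.3) and (A.6),

$$Y(\tilde b_j)-Y(b_j)=\big(x_j^T\{a_{D\setminus\{j\}}(h)-a_{D\setminus\{j\}}(\tilde h)\}\big)^{[\tilde s_j]}.$$

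Lemma A.1(b), used at $\tilde h$, gives $E1_{\mathcal G}|Y(\tilde b_j)-Y(b_j)|\le C\delta$.

Let $\mu$ be the Lebesgue measure of $\{s\in[-1,1]:\gamma^{[s]}\le\delta^{1/2}\}$. Lemmas A.1(a) and A.3 give $E1_{\mathcal G}\mu\le C\delta^\kappa$. For $b<b'$, the increment $Y(b')-Y(b)$ is the increment of $b-\eta(b)$ plus $\int_{\eta(b)}^{\eta(b')}\gamma^{[s]}ds$. It is therefore at least $\delta^{1/2}(b'-b-\mu)$. Consequently

$$E1_{\mathcal G}|b_j-\tilde b_j|\le C\delta^\kappa .$$

Since $\eta$ is 1-Lipschitz, this proves the second assertion of the lemma.

The moving average of $\theta$ over intervals of length $w$ is $w^{-1}$-Lipschitz and is within $\omega_0(w)$ of $\theta$ in $L^1(\mathbb R)$. By Lemma A.1(c), with $w=\delta^{\kappa/2}$,

$$E1_{\mathcal G}|\theta_j-\tilde\theta_j|\le C\omega_0(w)+C\delta^\kappa/w\le\omega(\delta).\tag{A.7}$$

*Step 2: an identity for the difference.* Put $u=R_D(h)c$, $m_j=m^{[s_j]}$ and $\beta_j=m_j/N_j$. By (A.1) and (A.4),

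$$x_j^Tu=(1-\theta_j)\beta_j,\qquad u+\frac1n\sum_{j\in D}\theta_j\beta_jx_j=c .$$

Subtract the corresponding equation at $\tilde h$ and take the inner product with $u-\tilde u$. This yields $|u-\tilde u|^2=n^{-1}\sum_jG_j$, where

$$G_j=-(\theta_j\beta_j-\tilde\theta_j\tilde\beta_j)\{(1-\theta_j)\beta_j-(1-\tilde\theta_j)\tilde\beta_j\}.$$

Put $p=\theta_j(1-\tilde\theta_j)$ and $q=\tilde\theta_j(1-\theta_j)$. Expanding and using the arithmetic–geometric mean inequality, we get $G_j\le(\sqrt p-\sqrt q)^2|\beta_j\tilde\beta_j|$. Now $(\sqrt p-\sqrt q)^2\le|p-q|\le p+q$ and $(1-\theta_j)|\beta_j|\le|m_j|$. Hence

$$G_j\le|\theta_j-\tilde\theta_j|\,|\beta_j\tilde\beta_j|\le H_j:=|\beta_j\tilde m_j|+|\tilde\beta_jm_j|.\tag{A.8}$$

*Step 3: uniform integrability.* By Lemma A.1(b), all moments of $1_{\mathcal G}m_j$ are bounded. We have $N_j\ge\min(1,\gamma^{[s_j]})$, and $m^2\le n\gamma$ by the Cauchy–Schwarz inequality. Treating the cases $\gamma^{[s_j]}<1/n$ and $\gamma^{[s_j]}\ge1/n$ separately, we get for $0<\alpha\le1$

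$$|\beta_j|^{1+\alpha}\le N_j^{-1}F^{[s_j]},\qquad F=(1+|m|)^2\{1+\max(\gamma,n^{-1})^{-\alpha}\}.$$

For a sufficiently small fixed $\alpha$, Lemma A.3 gives $\|F\|_4\le C$. Lemma A.1(b) then gives $E1_{\mathcal G}|\beta_j|^{1+\alpha}\le C$. The same bounds hold at $\tilde h$, so $E1_{\mathcal G}H_j^{1+\alpha/2}\le C$ by Hölder's inequality.

Let $L\ge1$. Use the first bound in (A.8) when $|\beta_j|,|\tilde\beta_j|\le L$, and the second otherwise. By (A.7) and the inequalities of Hölder and Markov,

$$E1_{\mathcal G}|u-\tilde u|^2\le L^2\omega(\delta)+CL^{-\kappa}.$$

Take $L=\max\{1,\omega(\delta)^{-1/4}\}$. □

**Lemma A.5.** *Let $|h|\le1$, $k\le n$, $\bar R(h)=ER_{[k]}(h)$ and $\delta=(\big||D|-k\big|+1)/n$. For every unit vector $e$,*

$$\|e^T\{R_D(h)-\bar R(h)\}e\|_4\le\omega(\delta).$$

**Proof.** By relabelling, we may assume that $D$ and $[k]$ are nested. For $0<w\le1$, Lemma A.4 shows that $e^TR_D(h)e$ is within $\omega(w+1/n)$, in $L^2$, of

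$$w^{-1}e^T\{a_D(h+we)-a_D(h)\}.$$

The same holds with $[k]$ in place of $D$. Each quotient has variance at most $C/(nw^2)$ by Lemma A.2. Their means differ by at most $C\delta^{1/2}/w$ by (A.2). Taking $w=\min(1,\delta^{1/4})$ gives the bound in $L^2$. It extends to $L^4$ because the variable is bounded. □

**Proof of Theorem 2.1.** Let $Z=Z_j$ with $j\notin D$. Take $\bar R_0=\bar R(0)$ and $\bar R_t=\bar R(tc)$. Define

$$W_D(h)=n\max_a\{h^Ta-Q_D(a)\},\qquad \Delta(h)=W_D(h)-W_{D\cup\{j\}}(h).$$

Since $\nabla W_D=na_D$,

$$\frac{\Delta(0)-\Delta(tc)}t=\frac1t\int_0^tJ_D(Z;wc)\,dw .\tag{A.9}$$

Compare (A.5) at $h=0$ and at $\tilde h=wc$. The difference is at most

$$\int_{-1}^1|m-\tilde m|^{[s]}ds+|s_j-\tilde s_j|^{1/2}\Big(\int_{-1}^1(m^2)^{[s]}ds\Big)^{1/2}.$$

By (A2), Lemma A.4 and $\|R_D\|\le1$, we have $\|m-\tilde m\|_4\le\omega(w+1/n)$. Lemmas A.1(a) and A.4 now show that (A.9) is within $\omega(t+1/n)$ of $J_D(Z)$ in $L^2$.

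It remains to approximate $\Delta(h)$ for $h=0$ and $h=tc$. Let $\rho^*$ be the convex conjugate of $\rho$, which is infinite outside $[-1,1]$. The Fenchel–Young inequality gives

$$W_{D\cup\{j\}}(h)\le W_D(h+sx/n)-sy+\rho^*(s),$$

with equality at $s=s_j$. Therefore

$$\Delta(h)=\max_{|s|\le1}\Big\{s(y-x^Ta_D(h))-\rho^*(s)-\int_0^s(s-w)\gamma^{[w]}dw\Big\}.$$

On the other hand, $M(u;g)=\max_{|s|\le1}\{su-\rho^*(s)-gs^2/2\}$. With $\bar\gamma=x^T\bar R(h)x/n$, it follows that

$$\big|\Delta(h)-M(y-x^Ta_D(h);\bar\gamma+t^2)\big|\le t^2+\int_{-1}^1|\gamma-\bar\gamma|^{[w]}dw .$$

Apply Lemma A.5 conditionally on $x$, with $e=x/|x|$. This gives $\|\gamma-\bar\gamma\|_4\le\omega(\delta)$, with $\delta$ as in that lemma. By Lemma A.1(a), the last integral is at most $\omega(\delta)$ in $L^2$. Substitution in (A.9) proves (2.1). □

We record two consequences of the representation. For $|D|=|D'|<n$ and an independent observation $Z$, let $\Gamma(D,D')$ be the covariance of $J_D(Z)$ and $J_{D'}(Z)$ over $Z$, with the other observations held fixed.

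**Lemma A.6.** *(a) $\|\Gamma(D,D')-E\Gamma(D,D')\|_2\le\omega(1/n)$. The same holds for the uncentred product moment.*

*(b) If $D\subset D'$, $|D'|<n$ and $\delta=(|D'\setminus D|+1)/n$, then $\|J_D(Z)-J_{D'}(Z)\|_2\le\omega(\delta)$.*

**Proof.** (a) Use Theorem 2.1 with $k=|D|$. For $w\in\{0,t\}$ put

$$\Psi_w(v,Z)=M(y-v;\gamma_w(x))-\rho(y).$$

Then $|\Psi_w|\le|v|+1+|x|^2/n$, $|\partial_v\Psi_w|\le1$ and $|\partial_v^2\Psi_w|\le t^{-2}$.

The covariance of the leading terms in (2.1) is $t^{-2}$ times a signed sum of four functions

$$\Phi(a,a')=\operatorname{Cov}_Z\{\Psi_w(x^Ta,Z),\Psi_{w'}(x^Ta',Z)\},$$

evaluated at $(a_D(wc),a_{D'}(w'c))$. By (A2), $|\nabla\Phi|+\|\nabla^2\Phi\|\le Ct^{-2}(1+|a|+|a'|)$. By Lemma A.2, this covariance has standard deviation at most $Ct^{-4}n^{-1/2}$.

With $\omega$ from Theorem 2.1, choose $t=\min\{1,\omega(1/n)^{1/2}+n^{-1/10}\}$. The standard deviation and the remainders in (2.1) are then all at most $\omega(1/n)$, for a new $\omega$. This proves (a) in $L^1$. The moments of $\Gamma$ are bounded by Lemma A.2, so it holds in $L^2$. The uncentred case is identical.

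(b) Use (2.1) with $k=|D|$ for both sets. By (A.2) and (A2), the two leading terms differ by at most $C\delta^{1/2}/t$ in $L^2$. Choose $t=\min\{1,(\omega(\delta)+\delta^{1/2})^{1/2}\}$. □

**Proof of Theorem 2.2.** For later use we treat

$$U=\sum_{p=1}^4g_p(T_{S_p}-ET_{S_p}),$$

where $|g_p|\le1$ and the $S_p\subset[n]$ are non-random sets of a common size. Let $\mathcal F_i$ be generated by $Z_1,\ldots,Z_i$. Put $U_i=E[U|\mathcal F_i]$ and $\xi_i=U_i-U_{i-1}$.

For $i\in S$ we have $T_S=T_{S\setminus\{i\}}+n^{-1/2}J_{S\setminus\{i\}}(Z_i)$. Hence

$$\xi_i=n^{-1/2}\sum_{p:\,i\in S_p}g_p\big\{E[J_{S_p\setminus\{i\}}(Z_i)|\mathcal F_i]-E[J_{S_p\setminus\{i\}}(Z_i)|\mathcal F_{i-1}]\big\}.$$

By Lemma A.2, all moments of $n^{1/2}\xi_i$ are bounded. By Burkholder's inequality, so are those of $U_i$. In particular $\sigma_n\le C$.

Given $\mathcal F_{i-1}$, the covariance of the terms in braces with indices $p$ and $p'$ is $E[\Gamma(D,D')|\mathcal F_{i-1}]$. Here $D=S_p\setminus\{i\}$, and $D'$ is $S_{p'}\setminus\{i\}$ with every index $l>i$ replaced by $n+l$. Lemma A.6(a) therefore gives

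$$\big\|E[\xi_i^2|\mathcal F_{i-1}]-E\xi_i^2\big\|_2\le n^{-1}\omega(1/n).\tag{A.10}$$

Replace $\xi_n,\xi_{n-1},\ldots,\xi_1$ successively by independent centred normal variables with the same variances. Let $\varphi_i$ be a test function $\varphi$ averaged over the normal variables already inserted. The replacement of $\xi_i$ changes the expectation, in absolute value, by at most

$$\tfrac12\Big|E\big[\varphi_i''(U_{i-1})\{E[\xi_i^2|\mathcal F_{i-1}]-E\xi_i^2\}\big]\Big|+C\|\varphi'''\|_\infty n^{-3/2}.$$

By (A.10), the total change is at most $\omega(1/n)(\|\varphi''\|_\infty+\|\varphi'''\|_\infty)$. Smoothing a 1-Lipschitz function at scale $w\le1$ now bounds the Wasserstein distance by $Cw+Cw^{-2}\omega(1/n)$. Optimizing in $w$ gives the stated bound.

The same replacement applies to $\varphi(u)=u^4$, with the moment bounds used in place of the suprema. It gives

$$|EU^4-3(EU^2)^2|\le\omega(1/n).\tag{A.11}$$

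Finally assume (A5), and suppose that $\sigma_n\to0$ along a subsequence. Let the smoothing parameter tend to zero so fast that this also holds for the smoothed losses.

Take $e=n^{-1/2}c$. By (A.3), replacing $\mathbf y$ by $\mathbf y-Xe$ turns $T$ into $n^{1/2}c^Ta_{[n]}(e)-1$. By Lemma A.4, this changes its mean by $Ec^TR_{[n]}(0)c-1+o(1)$. By Lemma A.1(a) applied to $|T-ET|$, the change is $O(\sigma_n)+o(1)$. Thus $Ec^TR_{[n]}(0)c\to1$.

By Lemma A.5 the same limit holds for $D=[n-1]$. Since $|c-Rc|^2\le1-c^TRc$ for $0\le R\le I$, we get $R_D(0)c-c\to0$ in $L^4$. Write $Z_n=(x,y)$. Then (A.5) and Lemma A.1(a) give $J_D(Z_n)-s_nc^Tx\to0$ in $L^2$.

Projection on the individual observations gives $\sigma_n^2\ge\operatorname{Var}E[J_D(Z_n)|Z_n]$. With $\bar s(x,y)=E[s_n|Z_n]$, we conclude that

$$E\big[(c^Tx)^2\operatorname{Var}(\bar s(x,y)|x)\big]\to0.\tag{A.12}$$

By (A.6), $|b_n-y|\le\Lambda:=1+|x^Ta_D|+|x|^2/n$. Here $E\Lambda\le C$, and $\Lambda$ is independent of $y$ given $x$. By tightness and (A2), there is a constant $L$ such that the set of $x$ satisfying

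$$E[\Lambda|x]\le L,\qquad P(|y|\le L\,|\,x)\ge\tfrac12$$

carries at least half of $E(c^Tx)^2$.

Since $\rho$ is not affine, the original loss has $g=\eta(\infty)-\eta(-\infty)>0$. Recall that $s_n=\eta(b_n)$. By Markov's inequality there is a constant $L'$ such that, for $x$ in the above set and large $n$,

$$\bar s(x,y)-\bar s(x,y')\ge g/2\quad\text{whenever }y\ge L',\ y'\le-L'.$$

By (A4) and the Cauchy–Schwarz inequality, each of these two tails has conditional probability at least $\frac14\exp\{-C_0(L+L')^2\}$. This contradicts (A.12). □

**Proof of Theorem 2.3.** Note that $\nu\ge n/2$, $\pi\ge3/4$ and $\ell\ge nK^{-3/2}/2$.

*The mean.* Write $\operatorname{Var}T_{[\nu]}=\sum_{k\ge1}v_k$, where $v_k$ is the total variance of the orthogonal Hoeffding components of order $k$. A given $k$-subset of $S_0$ survives $q$ steps with probability $\pi_k^q$, where

$$\pi_k=\binom{\nu-k}{\ell}\Big/\binom\nu\ell\in[0,\pi].$$

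Hence $EV_q=\sum_kv_k(1-\pi_k^q)$. Since $\mathcal P(1)=1$,

$$E\hat\sigma^2=\sum_kv_k\{1-\mathcal P(\pi_k)\}.$$

We have $|\mathcal T_K|\le1$ on $[-1,1]$ and $\mathcal T_K(1+u)\ge1+K^2u$ for $u\ge0$. So $|\mathcal P(\pi_k)|\le\nu/(2K^2\ell)\le K^{-1/2}$.

Next apply the Efron–Stein inequality to $T-T_{[\nu]}$. Use Lemma A.6(b) for the indices $j\le\nu$ and Lemma A.2 for the others. Since $(n-\nu)/n\le K^{-1/2}$, this gives $\operatorname{Var}(T-T_{[\nu]})\le\omega(1/K)$. Altogether,

$$|E\hat\sigma^2-\sigma_n^2|\le\omega(1/K).$$

*The variance.* Fix $q$ and put $A_b=T_{S_0^b}-T_{S_q^b}$. Then $\operatorname{Var}V_q\le C/B+|\operatorname{Cov}(A_1^2,A_2^2)|$.

Given the chains, $A_1$ and $A_2$ are centred. Their conditional second moments depend on different chains and are thus independent. Apply (A.11) to the four terms in

$$12A_1^2A_2^2=(A_1+A_2)^4+(A_1-A_2)^4-2A_1^4-2A_2^4 .$$

It follows that

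$$|\operatorname{Cov}(A_1^2,A_2^2)|\le2E\big[\operatorname{Cov}(A_1,A_2|\text{chains})^2\big]+\omega(1/n).$$

For sets of size $\nu$, $\operatorname{Cov}(T_S,T_{S'})$ is a function $\zeta(|S\cap S'|)$ of the overlap. We have $\zeta(i+1)-\zeta(i)=n^{-1}E\Gamma(D,D')$, where $|D|=|D'|=\nu-1$ and $|D\cap D'|=i$. So $\zeta$ is $(C/n)$-Lipschitz.

The conditional covariance of $A_1$ and $A_2$ is a sum of four values of $\zeta$, two with each sign. Each of the four overlaps is hypergeometric, with mean $\nu^2/n$ and variance at most $n$. The mean square of the conditional covariance is therefore at most $C/n$. Thus $\operatorname{Var}V_q\le C/B+\omega(1/n)$.

The roots of $\mathcal P$ are positive, so its coefficients alternate in sign. Hence

$$\sum_q|\alpha_q|=|\mathcal P(-1)|\le\mathcal T_K(11/3)\le8^K .$$

Minkowski's inequality completes the proof. □

**Proof of Theorem 2.5.** Put $J_j=J_{[n]\setminus\{j\}}(Z_j)$, so that $v_J=n^{-1}\sum_jJ_j^2$. The bounds on $Ev_J$ follow from the Efron–Stein inequality and Lemma A.2.

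By exchangeability, $\operatorname{Var}v_J\le C/n+|\operatorname{Cov}(J_1^2,J_2^2)|$. Let $D=[n]\setminus\{1,2\}$. By Lemma A.6(b) and the moment bounds, replacing $J_1,J_2$ by $J_D(Z_1),J_D(Z_2)$ changes this covariance by at most $\omega(1/n)$. The new covariance is the variance of $E_Z[J_D(Z)^2]$, which is at most $\omega(1/n)$ by Lemma A.6(a). The coverage statement follows from Theorem 2.2. □
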